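# Up to diagonal scaling, any nonincreasing GMRES convergence curve is possible for any connected nonderogatory nonsingular matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a nonsingular matrix with a connected graph and a minimal polynomial of degree $d$. Given $1=f(0)\ge\dots\ge f(d-1)>0$, we prove that there are a positive diagonal matrix $D$ and a complex vector $b$ for which GMRES applied to $DAD^{-1}$ and $b$ has relative residual norms $f(k)$. If all principal minors of $A$ are nonzero, an additional complex column scaling allows one either to prescribe distinct nonzero eigenvalues or to start from any given right-hand side without zero entries. For a real system with such a right-hand side, positive diagonal similarities produce every curve of length $m$ if and only if they can produce $m$ steps of stagnation. This holds for most right-hand sides if the matrix is large enough and its polynomials of degree at most $m$ without constant term are quantitatively far from diagonal. The condition number of $D$ is then bounded in terms of that distance and $f(m)$ alone.

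## 1. Introduction

The GMRES method of Saad and Schultz [15] solves a linear system $Ax=b$, with $A$ nonsingular and $n$ by $n$, by minimizing the residual over growing subspaces. With a zero initial guess, its residuals are $r^0=b$ and the vectors $r^k$ satisfying

$$\|r^k\|=\min_{u\in AK_k(A,b)}\|b-u\|,\qquad AK_k(A,b)=\operatorname{span}\{Ab,\dots,A^kb\}.\tag{1}$$

We denote this process by GMRES$(A,b)$. A *curve of length $m$* is a sequence $1=f(0)\ge f(1)\ge\dots\ge f(m)>0$. The process *generates* $f$ if $\|r^k\|/\|r^0\|=f(k)$ for $k\le m$.

Greenbaum, Pták, and Strakoš [9], continuing [10], showed that every curve of length $n-1$ is generated by some matrix with any prescribed nonzero eigenvalues. Later work parametrized these matrices [1], prescribed Ritz values [5], and treated restarts [16]. In all of these results the matrix is built to fit the curve. They leave open whether the phenomenon occurs for matrices with the structure found in applications. See [3] for a discussion of their practical meaning, and [4] for constraints that arise for tridiagonal Toeplitz systems.

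This suggests a stronger question. Suppose that the matrix is *given*, and that only the units of the equations and unknowns may be changed:

$$(A,b)\longmapsto(DAD^{-1},Db),\qquad D\text{ positive diagonal}.\tag{2}$$

This transformation preserves the Jordan form, the sparsity and sign patterns, and all principal minors. It also preserves total positivity, the M-matrix property, and the spectra of the Jacobi and Gauss–Seidel iteration matrices. Does all of this information together restrict the convergence curve?

We show that it does not, provided that $A$ is *connected*. This means that the undirected graph joining $i$ and $j$ whenever $a_{ij}\ne0$ or $a_{ji}\neq0$ is connected, as it is for every irreducible matrix. If the minimal polynomial of such a matrix has degree $d$, then every curve of length $d-1$ occurs for a suitable $D$ and a suitable complex right-hand side (section 2). No longer curve can occur, since $r^d=0$. We then fix the right-hand side as well. For real systems whose right-hand side has no zero entry, we determine exactly when (2) produces every curve of a given length (section 3). Under a quantitative hypothesis on $A$, this happens for most right-hand sides, with a controlled scaling (section 4). The five-point Laplacian satisfies the hypothesis for lengths up to order $(n/\log n)^{1/4}$.

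The closest earlier result is due to Matalon and Spillane [11], who obtain any curve for a given system by changing the inner product. Their weight is a general positive definite matrix, and the corresponding similarity need not preserve any entrywise structure. The transformation (2) corresponds to the diagonal weights used in practice [6, 7], which have $n$ real parameters instead of $n^2$. Explicit formulas for the weight are then no longer available, and our proofs use topological degree.

Arithmetic is exact throughout. Norms without subscripts are Euclidean or spectral, and $\kappa(D)=\|D\|\|D^{-1}\|$. Residual norms always refer to the scaled system. The letter $D$ denotes a positive diagonal matrix, which may depend on the curve.

## 2. Constructing a scaling of a given matrix with a given convergence curve

We first turn the problem into an equation. As in [9], associate with $f$ the vector $g\in\mathbb R^m$ with entries

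$$g(k)=\sqrt{f(k-1)^2-f(k)^2},\qquad\text{so that}\quad\|g\|^2=1-f(m)^2<1.$$

Let $M$ be a matrix and $v$ a vector such that $K=[Mv,\dots,M^mv]$ has rank $m$. Put $W=D^2$, let $K^*WK=R^*R$ be the Cholesky factorization, and define

$$\Psi=\frac{R^{-*}K^*Wv}{(v^*Wv)^{1/2}}\in\mathbb C^m.\tag{3}$$

The first $k$ columns of $DKR^{-1}$ are an orthonormal basis of the $k$th subspace in (1) for GMRES$(DMD^{-1},Dv)$. Hence

$$\|r^k\|^2/\|r^0\|^2=1-|\Psi_1|^2-\dots-|\Psi_k|^2,\tag{4}$$

and it suffices to solve $\Psi=g$. The idea is to count the solutions of the stagnation equation $\Psi=0$ with signs, on a parameter set chosen so that the count does not depend on $g$.

Let $M(\xi)$ and $v(\xi)$ depend polynomially on $\xi\in\mathbb C^m$, where $1\le m<n$. Let $B(\xi)$ consist of the first $m+1$ rows of $[v,K]$, and assume that $\det B\not\equiv0$. Fix a nonzero polynomial multiple of $\det B$, and let $\Omega$ be the set where it does not vanish. For $\xi\in\Omega$, let $y^T$ be the first row of $B^{-1}$, and set

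$$\tau_i=y_iv_i,\quad i=1,\dots,m+1.\qquad\text{Then }\ \tau_1+\dots+\tau_{m+1}=1.\tag{5}$$

**Lemma 2.1.** *If the rational functions $\tau_1,\dots,\tau_m$ are algebraically independent, then every curve of length $m$ is generated by* GMRES$(DM(\xi)D^{-1},Dv(\xi))$ *for some $\xi\in\Omega$ and some $D$.*

*Proof.* We use two standard facts.

* A regular map $\Omega\to\mathbb C^m$ with algebraically independent components is, over the set where a certain nonzero polynomial $\chi$ does not vanish, a locally biholomorphic covering with a finite positive number of sheets [12, Chapter 3].
* A proper smooth map between oriented manifolds of equal dimension, with connected target, has the same degree at every point of the target [14].

Apply the first fact to $(\tau_1,\dots,\tau_m)$. Take an integer $p>\deg\chi$ and put $\rho_i=\epsilon^{p^i}$. On the torus $|\tau_i|=\rho_i$, $i\le m$, the moduli of distinct monomials of $\chi$ are distinct powers of $\epsilon$. For small $\epsilon>0$ one term dominates, so $\chi$ has no zero on the torus. We may also assume that $\sum\rho_i<1$.

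The preimage $Z\subset\Omega$ of this torus is a nonempty compact manifold of real dimension $m$. We orient it by the local coordinates $\theta_i=\arg\tau_i$. By (5), none of $\tau_1,\dots,\tau_{m+1}$ vanishes on $Z$, and so none of $v_1,\dots,v_{m+1}$ does.

Let $T$ be the open simplex of positive vectors $t\in\mathbb R^{m+1}$ with sum 1, with coordinates $t_1,\dots,t_m$. For $\omega\ge0$, let $\Psi_\omega:Z\times T\to\mathbb C^m$ be given by (3) with

$$W=\operatorname{diag}\big(t_1/|v_1|^2,\dots,t_{m+1}/|v_{m+1}|^2,\omega,\dots,\omega\big).$$

This is defined and smooth also for $\omega=0$, because $B$ is nonsingular.

Consider $\omega=0$ first, and discard the rows of weight zero. Then $Dv$ is a unit vector, the range of $DK$ is the hyperplane $y^TD^{-1}u=0$, and $y^Tv=1$. The squared distance of $Dv$ from this hyperplane is

$$1-\|\Psi_0\|^2=\|D^{-1}y\|^{-2}=\Big(\sum_{i=1}^{m+1}|\tau_i|^2/t_i\Big)^{-1}.$$

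It is positive, and it tends to zero uniformly on $Z$ as $t$ approaches the boundary of $T$. Thus $\Psi_0$ is a proper map into the open unit ball of $\mathbb C^m$.

To find its degree, let $S=\operatorname{diag}(v_i)^{-1}K$. The kernel of $S^T$ is spanned by $\tau$, so $S^T$ is injective on vectors with sum zero. Taking complex conjugates in (3) gives

$$\overline{\Psi_0}=R^{-T}S^Tt=R^{-T}S^T(t-\tau)=G\,\big(t_j-\rho_je^{\mathrm i\theta_j}\big)_{j=1}^m,$$

where $G$ is a nonsingular complex matrix depending smoothly on $(\xi,t)$. The zeros are the points with $t_j=\rho_j$ and $\theta_j=0$ for all $j\le m$, one for each sheet. At each of them the differential of $\overline{\Psi_0}$ is $G\,(dt_j-\mathrm i\rho_j\,d\theta_j)_j$. Its real determinant is $|\det G|^2$ times a fixed nonzero number. All zeros are therefore regular and have the same sign, and the degree of $\Psi_0$ is nonzero.

Finally, choose $s$ with $\|g\|<s<1$. The set $\{\|\Psi_0\|<s\}$ has compact closure, and on that closure $\|\Psi_\omega-\Psi_0\|<s-\|g\|$ for small $\omega>0$. By homotopy invariance of the degree, $\Psi_\omega=g$ has a solution. ∎

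We next verify the hypothesis of Lemma 2.1 when $M=A$ is fixed and $v$ varies. Let $\mathcal A$ be the algebra of polynomials in $A$. The relevant condition is

$$\text{every diagonal matrix in }\mathcal A\text{ is a multiple of }I.\tag{6}$$

A connected matrix satisfies (6), since a diagonal matrix commuting with $A$ has equal entries at the two ends of every edge.

Suppose first that $A$ is nonderogatory, that is, $d=n$. Call $v$ *cyclic* if $\mathcal Av=\mathbb C^n$. For cyclic $v$ and $m=n-1$, the vector $y=y(v)$ in (5) is determined by

$$y(v)^THv=\ell(H)\quad(H\in\mathcal A),\qquad\text{where }\ \ell(p(A))=p(0)\ \text{ for }\deg p<n.\tag{7}$$

**Lemma 2.2.** *Let $n\ge2$, and let $A$ be nonsingular and nonderogatory and satisfy* (6)*. Then the functions $\tau_i(v)=y_i(v)v_i$, $i=1,\dots,n-1$, are algebraically independent.*

For diagonalizable $A$, the equations $\tau(v)=t$ are a form of the stagnation equations of [17]. They are also the critical point equations of a product of powers of linear forms, as studied in [13]. The proof below does not use these results. Its first step is the classical Gordan–Noether argument for functions with vanishing Hessian.

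*Proof.* The bilinear form $\ell(GH)$ on $\mathcal A$ is nondegenerate. Indeed, let $G=p(A)\neq0$ with $\deg p<n$, and let $\alpha z^j$ be the lowest nonzero term of $p$. Then $A^{-j}\in\mathcal A$ and $\ell(GA^{-j})=\alpha\neq0$.

By (7),

$$y(Hv)^T=y(v)^TH^{-1}\qquad\text{for invertible }H\in\mathcal A.\tag{8}$$

Thus the derivative of $y$ in the direction $Gv$, paired with $Hv$, equals $-\ell(GH)$. It follows that the Jacobian matrix of $y$ is symmetric. With $\vartheta_i=v_i\,\partial/\partial v_i$, this gives

$$\vartheta_i\tau_j=\vartheta_j\tau_i,\qquad1\le i,j\le n.\tag{9}$$

Suppose that $\pi(\tau_1,\dots,\tau_{n-1})=0$ for a nonzero polynomial $\pi$, chosen of least degree. Put $a_i=(\partial_i\pi)(\tau_1,\dots,\tau_{n-1})$ for $i<n$, and $a_n=0$. By minimality, the vector $a=a(v)$ is not identically zero. Applying $\vartheta_j$ to the relation and using (9), we get $\sum_ia_i\vartheta_i\tau_j=0$ for all $j$. Hence $\tau$, and with it $a$, is constant along the integral curves of the vector field $\sum a_i\vartheta_i$. Therefore

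$$\tau(e^{sa_1}v_1,\dots,e^{sa_n}v_n)=\tau(v)\qquad\text{for small }s,\quad a=a(v).\tag{10}$$

Fix a cyclic $v$ with $a(v)\ne0$. After denominators are cleared, each component of (10) becomes an identity $\sum_\alpha c_\alpha e^{s\,\alpha\cdot a}=0$, with finitely many integer multi-indices $\alpha$. The coefficients must sum to zero over each class of multi-indices having the same value of $\alpha\cdot a$. Now consider the conditions

$$\nu_n=0,\qquad(\alpha-\alpha')\cdot\nu=0\ \text{ whenever }\ (\alpha-\alpha')\cdot a=0.$$

They form a homogeneous linear system with integer coefficients and the nonzero solution $a$. So there is a nonzero integer solution $\nu$. Since $\alpha\cdot\nu$ is constant on each class, (10) remains true with $\nu$ in place of $a$. In particular, $\sum_i\nu_i\vartheta_i\tau=0$ at $v$.

There are only countably many $\nu$, and the zero set of a nonzero rational function has measure zero. Thus for one such $\nu$ we have $\sum_i\nu_i\vartheta_i\tau=0$ identically. By (9), the function

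$$\sum_i\nu_i\tau_i(v)=y(v)^TNv,\qquad N=\operatorname{diag}(\nu),$$

is constant. The matrix $N$ is not a multiple of $I$. We obtain a contradiction with (6) by showing that $N\in\mathcal A$.

Fix a cyclic $v$, and choose $N_0\in\mathcal A$ with $N_0v=Nv$. The constant above is then $\ell(N_0)$. Define a linear map $\Gamma:\mathcal A\to\mathcal A$ by $\Gamma(H)v=(N-N_0)Hv$, so that $\Gamma(I)=0$. For invertible $H\in\mathcal A$, (7) and (8) give

$$\ell(N_0)=y(Hv)^TNHv=\ell(H^{-1}\Gamma(H))+\ell(N_0).$$

Take $H=I+sU$ and expand in $s$. This yields $\ell(U^j\Gamma(U))=0$ for all $j\ge0$ and all $U\in\mathcal A$. For $U$ near $A$, the powers of $U$ span $\mathcal A$, so $\Gamma(U)=0$ by nondegeneracy. Hence $\Gamma=0$ and $N=N_0$. ∎

It remains to remove the assumption $d=n$. Let $A$ be nonsingular and satisfy (6), with $d\ge2$. Let $P_1,\dots,P_s$ be the spectral projectors belonging to its distinct eigenvalues. The idempotents of $\mathcal A$ are the sums of these projectors, and a nonscalar diagonal matrix has a nontrivial diagonal idempotent among its polynomials. So (6) says that no sum $\sum_{j\in J}P_j$, with $J$ a nonempty proper subset of $\{1,\dots,s\}$, is diagonal. In terms of the nonempty sets $J_i=\{j:e_i^TP_j\ne0\}$, this is equivalent to the following property:

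$$\text{for each such }J,\text{ some }J_i\text{ meets both }J\text{ and its complement}.\tag{11}$$

A generic vector $u$ satisfies $\dim\mathcal Au=d$, and $e_i^TP_ju\ne0$ whenever $j\in J_i$. Fix such a $u$. The functionals $L_i(H)=e_i^THu$ span the dual of $\mathcal A$, and $L_i$ vanishes on $P_j\mathcal A$ exactly when $j\notin J_i$.

Start with any index. Using (11), repeatedly add an index $i$ such that $J_i$ meets both the union of the sets already chosen and its complement, until that union is $\{1,\dots,s\}$. The chosen functionals are linearly independent, since each is nonzero at some $P_j$ at which all earlier ones vanish. Extend them to a basis taken from $L_1,\dots,L_n$, and renumber the coordinates so that this basis is $L_1,\dots,L_d$.

The first $d$ coordinates now identify $\mathcal Au$ with $\mathbb C^d$. They turn the restriction of $A$ into a nonsingular nonderogatory matrix $\hat A$, whose sets are $J_1,\dots,J_d$. These satisfy (11) by construction, so Lemma 2.2 applies to $\hat A$. Let $v(\xi)$ be the vector of $\mathcal Au$ whose first $d$ coordinates are $(\xi,1)$, and take $m=d-1$. Then $B(\xi)$ is the Krylov matrix of $\hat A$ and $(\xi,1)$. The $\tau_i$ are homogeneous of degree zero, so fixing the last coordinate preserves their independence. Lemma 2.1 now yields the main result.

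**Theorem 2.3.** *Let $A$ be a nonsingular complex matrix with minimal polynomial of degree $d$. Suppose that $A$ is connected or, more generally, satisfies* (6)*. Then for every curve $f$ of length $d-1$ there are a positive diagonal matrix $D$ and a vector $b\in\mathbb C^n$ such that* GMRES$(DAD^{-1},b)$ *generates $f$.*

A companion matrix is connected and nonderogatory, so Theorem 2.1 of [9] is a special case.

If rows and columns are scaled independently, the eigenvalues can be prescribed too. Friedland [8] proved that if all principal minors of $A$ are nonzero, then for any $\lambda_1,\dots,\lambda_n\in\mathbb C$ there is a complex diagonal $C$ such that $AC$ has these eigenvalues. If the $\lambda_j$ are nonzero, then $C$ is nonsingular and $AC$ has the same graph as $A$. If they are also distinct, or if $A$ is unreduced Hessenberg, then $AC$ is nonderogatory. We apply Theorem 2.3 to $AC$ and put $D'=CD^{-1}$.

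**Corollary 2.4.** *Let $A$ be connected, with all principal minors nonzero. For any distinct nonzero $\lambda_1,\dots,\lambda_n$ and any curve $f$ of length $n-1$, there are a positive diagonal $D$, a complex diagonal $D'$, and $b\in\mathbb C^n$ such that $DAD'$ has eigenvalues $\lambda_1,\dots,\lambda_n$ and* GMRES$(DAD',b)$ *generates $f$. If $A$ is unreduced Hessenberg, the eigenvalues need not be distinct.*

The condition on minors holds for all matrices with positive definite Hermitian part, all nonsingular M-matrices, and all strictly diagonally dominant matrices.

The column scaling can instead be used to accommodate a given right-hand side. Let $n\ge2$, let all principal minors of $A$ be nonzero, and let $b$ have no zero entry. In Lemma 2.1 take $v=b$ and $M=AC$, where $C=\operatorname{diag}(\xi,1)$, and let $\Omega$ be the set where $\det B\det C\neq0$. We claim that almost every $y$ with $y^Tb=1$ equals $y(\xi)$ for some $\xi\in\Omega$. This will show that $\Omega$ is nonempty and that the functions $\tau_i=y_ib_i$, $i<n$, are algebraically independent.

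Put $w=A^Ty$ and $E=\operatorname{diag}(\varepsilon_i)$. We use the identity $w^T\operatorname{adj}(X)b=\det(X+bw^T)-\det X$ with $X=A-zE$, and expand both determinants in principal minors. This gives

$$w^T\operatorname{adj}(A-zE)b=\sum_{k=0}^{n-1}(-z)^kF_k(E),\qquad F_k(E)=\sum_{|J|=n-k}w_J^T\operatorname{adj}(A_J)b_J\prod_{i\notin J}\varepsilon_i,$$

where $A_J$ is the principal submatrix indexed by $J$. Each vector $\operatorname{adj}(A_J)b_J$ is nonzero. Hence, for almost every $y$, all the coefficients $w_J^T\operatorname{adj}(A_J)b_J$ are nonzero.

The $n-1$ homogeneous equations $F_1=\dots=F_{n-1}=0$ in $n$ complex unknowns have a solution $E\ne0$. If $E$ had exactly $k<n$ nonzero entries, then $F_k(E)$ would have exactly one nonzero term. So $E$ is nonsingular, and we normalize it by $\varepsilon_n=1$. With $C=E^{-1}$ and $z$ large,

$$-\sum_{j\ge1}(y^TM^jb)\,z^{-j}=w^T(A-zE)^{-1}b=\frac{\det A}{\det(A-zE)}.$$

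Thus $y^TM^jb=0$ for $1\le j<n$, while $y^TM^nb\ne0$. The Hankel matrix $(y^TM^{i+j-1}b)_{i,j=1}^n$ is therefore nonsingular. It has $B=[b,\dots,M^{n-1}b]$ as a factor, so $B$ is nonsingular and $y=y(\xi)$. This proves the claim, and with it the next result.

**Theorem 2.5.** *Let all principal minors of $A$ be nonzero, and let $b$ have no zero entry. For every curve $f$ of length $n-1$ there are a positive diagonal $D$ and a nonsingular complex diagonal $D'$ such that* GMRES$(DAD',Db)$ *generates $f$.*

The scaled system $DAD'u=Db$ is equivalent to $Ax=b$, with $x=D'u$.

## 3. Characterization of the matrices and real systems for which every curve is possible

Condition (6) is unchanged by shifts of $A$. Apart from exceptional shifts, it is also necessary.

**Theorem 3.1.** *Let $A$ be a complex matrix with minimal polynomial of degree $d\ge2$. The following are equivalent.*

(a) *$A$ is not permutation similar to a direct sum of two blocks with disjoint spectra.*

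(b) *For every $z$ outside the spectrum of $A$, every curve of length $d-1$ is generated by* GMRES$(D(A-zI)D^{-1},b)$ *for some $D$ and some $b\in\mathbb C^n$.*

(c) *The constant curve of length $d-1$ is generated in this way for all $z$ in a set of positive area.*

*Proof.* A splitting as in (a) exists exactly when a nontrivial sum of spectral projectors is diagonal. So (a) is equivalent to (6), and it implies (b) by Theorem 2.3. Clearly (b) implies (c).

If (a) fails, let $q(A)$ be a diagonal idempotent other than $0$ and $I$, with $1\le\deg q<d$. Stagnation for $d-1$ steps with $\|b\|=1$ means that $b^*D(A-zI)^jD^{-1}b=0$ for $1\le j<d$. Expanding $q$ about $z$ gives

$$q(z)=b^*Dq(A)D^{-1}b=b^*q(A)b\in[0,1].$$

The set $q^{-1}([0,1])$ has area zero, so (c) fails. ∎

For the rest of the paper the data are real. For many real matrices, a real right-hand side and the scaling of a single coordinate already suffice.

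**Proposition 3.2.** *Let $A$ be real and nonsingular, and let $e_1,Ae_1,\dots,A^me_1$ be linearly independent. Then every curve of length $m$ is generated by* GMRES$(DAD^{-1},b)$ *for some real $b$ and some $D=\operatorname{diag}(\epsilon,1,\dots,1)$.*

*Proof.* Let $D_0=\operatorname{diag}(0,1,\dots,1)$. The matrix $D_0[Ae_1,\dots,A^me_1]$ has rank $m$. Let $V$ be its orthonormal Gram–Schmidt factor, so that $V^Te_1=0$. Choose $s$ with $\|g\|<s<1$. For $h\in\mathbb R^m$ with $\|h\|\le s$, put $b=\beta e_1+Vh$, where $\beta=(1-\|h\|^2)^{1/2}$. As $\epsilon\to0$,

$$\epsilon(DAD^{-1})^jb=DA^j(\beta e_1+\epsilon Vh)\longrightarrow\beta D_0A^je_1$$

uniformly in $h$. The orthonormal basis used in (4) therefore tends to $V$, and $\Psi(h)\to V^Tb=h$ uniformly. For small $\epsilon$, the map $h\mapsto g+h-\Psi(h)$ sends the ball $\|h\|\le s$ into itself. A Brouwer fixed point solves $\Psi=g$. ∎

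This covers, with $m=n-1$, almost every real matrix and every nonsingular unreduced upper Hessenberg one. Nevertheless, complex right-hand sides cannot be avoided in Theorem 2.3. Consider the connected matrix

$$A=X\operatorname{diag}(1,2,3,4)X^{-1},\qquad X=\begin{pmatrix}1&0&0&0\\0&1&0&0\\1&1&1&0\\2&1&0&1\end{pmatrix}.$$

Suppose that GMRES$(DAD^{-1},b)$ stagnates for three steps, with $b$ a real unit vector. Put $u=X^{-1}D^{-1}b$ and $w=X^TDb$. Stagnation forces $(u_jw_j)_j=(4,-6,4,-1)$. With $t_i=b_i^2$ and $z_{ij}=w_iX_{ij}u_j$, we have

$$t_1=4-z_{31}-z_{41},\quad t_3=4+z_{31}+z_{32},\quad t_4=-1+z_{41}+z_{42},\quad2z_{31}z_{42}=z_{32}z_{41}.$$

Elimination gives

$$z_{31}^2+(t_1+t_3+2t_4-6)z_{31}+(4-t_1)(4-t_3)=0.$$

The discriminant is at most $36-48<0$, a contradiction.

We now fix both $A$ and $b$ and allow only the transformation (2). Write $K=[Ab,\dots,A^mb]$ and $\|u\|_W=(u^TWu)^{1/2}$.

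**Lemma 3.3.** *Let $A$ and $b$ be real, and let $0<\varphi\le1$. Let $\mathcal C$ be a compact convex neighborhood of $0$ in $\mathbb R^m$, and let $\mathcal W$ be a convex set of positive diagonal matrices. Suppose that for each $c\in\partial\mathcal C$ some $W\in\mathcal W$ satisfies*

$$\|b-Kc\|_W^2<\varphi^2\|b\|_W^2.\tag{12}$$

*Then every curve of length $m$ with $f(m)\ge\varphi$ is generated by* GMRES$(DAD^{-1},Db)$ *for some $D$ with $D^2\in\mathcal W$.*

*Proof.* By (12), $Kc\ne0$ on $\partial\mathcal C$, so $K$ has rank $m$. Inequality (12) is linear in $W$ and persists under small changes of $c$. A partition of unity therefore gives a continuous choice $W(c)\in\mathcal W$ satisfying (12) on $\partial\mathcal C$. Fix $W_0\in\mathcal W$, and extend this choice to $\mathcal C$ by $W(sc)=sW(c)+(1-s)W_0$ for $0\le s\le1$. Let $\Psi(c)$ be given by (3) with $v=b$ and $W=W(c)$.

On $\partial\mathcal C$, (4) and (12) give $1-\|\Psi\|^2<\varphi^2\le1-\|g\|^2$, so $\|\Psi\|>\|g\|$. Inequality (12) also gives $c^TK^TW(c)b>0$. Finally, $\Psi=LK^TW(c)b$, where $L$ is lower triangular with positive diagonal. These three facts show that the straight-line homotopies

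$$\Psi-g\ \simeq\ \Psi\ \simeq\ K^TW(c)b\ \simeq\ c$$

have no zero on $\partial\mathcal C$. Hence $\Psi-g$ has degree one on $\mathcal C$, and so it has a zero. ∎

**Theorem 3.4.** *Let $A$ be real and nonsingular, let $b$ be real with no zero entry, and let $m\ge1$. The following are equivalent.*

(a) *Every curve of length $m$ is generated by* GMRES$(DAD^{-1},Db)$ *for some $D$.*

(b) *The constant curve of length $m$ is generated in this way.*

(c) *For every nonzero real polynomial $q$ with $\deg q\le m$ and $q(0)=0$, there is an index $i$ with $b_i\,(q(A)b)_i>0$.*

*Proof.* Clearly (a) implies (b). Assume (b), and let $q$ be as in (c). Then $q(A)b\ne0$, for otherwise dividing $q$ by its lowest term would give a residual polynomial annihilating $b$. Stagnation gives $\sum_iD_{ii}^2\,b_i(q(A)b)_i=0$. Not all terms of this sum vanish, so one of them is positive.

Assume (c). Then $\mathcal C=\{c:\max_i(Kc)_i/b_i\le1\}$ is a compact convex neighborhood of $0$. For $c\in\partial\mathcal C$, some entry of $b-Kc$ is zero. A sufficiently large weight on that entry gives (12) with $\varphi=f(m)$. Lemma 3.3, with $\mathcal W$ the set of all positive diagonal matrices, gives (a). ∎

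For a fixed system, some limit on $m$ is unavoidable. For example, (c) fails as soon as the unscaled residual satisfies $|r_i^m|<|b_i|$ for all $i$, as one sees by taking $q(A)b=r^m-b$.

## 4. Scalings of moderate condition number for most right-hand sides

The preceding results give no bound on $\kappa(D)$, and they do not say how often condition (c) of Theorem 3.4 holds. Both points can be settled under a quantitative version of (6).

Let $\operatorname{off}(Q)$ be the matrix $Q$ with its diagonal replaced by zeros. Let $1\le m<d$, and suppose that $0<\delta\le1$ satisfies

$$\|\operatorname{off}(q(A))\|_F\ge\delta\sqrt n\,\|q(A)\|\qquad\text{for all real }q\text{ with }\deg q\le m,\ q(0)=0.\tag{13}$$

**Theorem 4.1.** *There is an absolute constant $c_1$ with the following property. Let $A$ be real and nonsingular and satisfy* (13)*. Let $0<\varphi\le1$ and $\eta=(\varphi\delta)^3$, and assume that*

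$$n\eta\ge c_1m\log(2/\eta).\tag{14}$$

*If $b$ is a standard Gaussian vector in $\mathbb R^n$, then with probability at least $1-e^{-n\eta/c_1}$, every curve of length $m$ is generated by* GMRES$(DAD^{-1},Db)$ *for some $D$. On the same event, for every curve with $f(m)\ge\varphi$ one can choose $D$ with*

$$\kappa(D)\le c_1(\varphi\delta)^{-3/2}.$$

*Proof.* Let $\Sigma$ be the set of matrices $Q=q(A)$ with $q$ as in (13) and $\|Q\|=1$. It is the unit sphere of an $m$-dimensional real normed space. Define

$$h_i=\max\Big\{0,\ \frac\varphi2|b_i|-|b_i-(Qb)_i|\Big\},\qquad F(Q,b)=\Big(\sum_ih_i^2\Big)^{1/2}.$$

The function $F$ is Lipschitz in $b$ with constant 3, and Lipschitz in $Q$ with constant $\|b\|$.

Fix $Q\in\Sigma$, and let $\sigma_i\le1$ be the norm of row $i$ of $\operatorname{off}(Q)$. If $\sigma_i>0$, then

$$b_i-(Qb)_i=\alpha b_i-\sigma_i\gamma,$$

where $\alpha=1-Q_{ii}\in[0,2]$ and $\gamma$ is standard normal and independent of $b_i$. On the event

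$$\sigma_i/2\le b_i\le\sigma_i,\qquad|\gamma-\alpha b_i/\sigma_i|\le\varphi/8,$$

we have $h_i\ge\varphi\sigma_i/8$. This region of the $(b_i,\gamma)$-plane has area $\varphi\sigma_i/8$. It lies in the rectangle $|b_i|\le1$, $|\gamma|\le3$, where the Gaussian density is bounded below. Thus $\mathbb Eh_i^2\ge c_0\varphi^3\sigma_i^3$ for an absolute constant $0<c_0<1$. By (13) and the power mean inequality, $\sum\sigma_i^3\ge n\delta^3$. Hence

$$\mathbb EF^2\ge\mu^2,\qquad\mu=\sqrt{c_0n\eta}.$$

A 3-Lipschitz function of a standard Gaussian vector has variance at most 9, and it falls $s$ below its mean with probability at most $e^{-s^2/18}$ [2, Chapters 3 and 5]. For $c_1$ large, (14) gives $\mathbb EF\ge\mu-3\ge3\mu/4$. Consequently

$$\mathbb P\{F(Q,b)\le\mu/2\}\le e^{-\mu^2/288}.$$

The sphere $\Sigma$ has a net of radius $\mu/(8\sqrt n)$ with at most $(24/\sqrt{c_0\eta})^m$ elements. Also $\mathbb P\{\|b\|>2\sqrt n\}\le e^{-n/2}$. Therefore

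$$\|b\|\le2\sqrt n\qquad\text{and}\qquad F(Q,b)\ge\mu/4\ \text{ for all }Q\in\Sigma,\tag{15}$$

except with probability at most

$$(24/\sqrt{c_0\eta})^me^{-c_0n\eta/288}+e^{-n/2}.$$

By (14), this is at most $e^{-n\eta/c_1}$ if $c_1$ is large enough.

Assume (15), and also that $b$ has no zero entry, which holds almost surely. For $Q\in\Sigma$, the set $J=\{i:h_i>0\}$ is nonempty. On $J$ we have $|b_i-(Qb)_i|<\varphi|b_i|/2$, so $b_i(Qb)_i>0$. Theorem 3.4 gives the first assertion.

Since $h_i\le\varphi|b_i|/2$, we also have $\varphi^2\sum_{i\in J}b_i^2\ge4F^2\ge\mu^2/4$. Let $W$ have diagonal entries $\Theta=100/(c_0\eta)$ on $J$ and 1 elsewhere. Then

$$\varphi^2\|b\|_W^2-\|b-Qb\|_W^2\ \ge\ \frac3{16}\Theta\mu^2-\|b-Qb\|^2\ \ge\ \frac{300}{16}\,n-16n>0.$$

Apply Lemma 3.3, with $\mathcal C$ the set of coefficient vectors of those $q$ for which $\|q(A)\|\le1$, and with $\mathcal W$ the set of diagonal matrices with entries in $[1,\Theta]$. The resulting $D$ satisfies $\kappa(D)\le\sqrt\Theta$. ∎

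The scaling must grow as $\varphi\to0$, since (2) changes each relative residual norm by at most a factor $\kappa(D)$.

As an example, let $A$ be the five-point Dirichlet Laplacian on an $N$ by $N$ grid, so that $n=N^2$. Suppose that $N\ge4m$. Then $d\ge N>m$. The eigenvalues of $A$ are values of the symbol $a(\theta)=4-2\cos\theta_1-2\cos\theta_2$.

At each of the $(N-2m)^2\ge n/4$ central grid points, the row of $q(A)$ consists of the Fourier coefficients of $q(a(\theta))$. At most $(2m+1)^2$ of these are nonzero, and they sum to $q(a(0))=0$. The sum of their moduli bounds $\|q(A)\|$, and it is at most twice the corresponding sum over the off-diagonal entries. By the Cauchy–Schwarz inequality, $\|q(A)\|\le2(2m+1)\sigma_i$ in each such row, where $\sigma_i$ is the norm of its off-diagonal part. Thus (13) holds with $\delta=1/(8m+4)$, and Theorem 4.1 takes the following form.

**Corollary 4.2.** *There is an absolute constant $c_2$ with the following property. Let $A$ be the five-point Dirichlet Laplacian on a square grid with $n$ points. Let $m\ge1$ and $0<\varphi\le1$ satisfy $n\ge c_2m^4\varphi^{-3}\log(2m/\varphi)$. For a standard Gaussian $b$, with probability at least $1-\exp(-n\varphi^3/(c_2m^3))$, every curve of length $m$ is generated by* GMRES$(DAD^{-1},Db)$ *for some $D$, and every curve with $f(m)\ge\varphi$ is generated with $\kappa(D)\le c_2(m/\varphi)^{3/2}$.*

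## 5. Conclusions and open questions

The arbitrary convergence found in [9] does not require a specially built matrix. It occurs in the diagonal similarity class of every connected nonsingular matrix. Consequently, for such a matrix, a bound on $\|r^k\|/\|r^0\|$ that holds for all complex $b$ and is invariant under positive diagonal similarity must be at least 1 for every $k<d$. The system parameters sought in [9] must therefore depend on the scaling, as pseudospectra and the field of values do. For the Poisson matrix, over the lengths allowed in Corollary 4.2, neither a special right-hand side nor an exponentially ill-conditioned scaling is needed.

The results also apply to preconditioning. Suppose that a preconditioner satisfies $M(DA)=DM(A)$, as do Jacobi, Gauss–Seidel, and incomplete LU with a fixed pattern. Then scaling only the equations of $Ax=b$ acts on the right-preconditioned matrix $AM^{-1}$ by the transformation (2). Whenever $AM^{-1}$ meets our hypotheses, row scaling alone produces the behavior described above, without changing the preconditioned spectrum.

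Several questions remain open. Which real matrices admit every curve of length $d-1$ with a real right-hand side? Section 3 gives a sufficient condition and a counterexample, but not a classification. When can repeated eigenvalues be allowed in Corollary 2.4? Finally, we do not know whether the exponents in Theorem 4.1 are optimal, or how long a curve can be prescribed for a typical right-hand side of the Poisson equation.
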